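\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\real}{\mathbb{R}}
\newcommand{\OF}{\mathsf{F}}
\newcommand{\OG}{\mathsf{G}}
\newcommand{\OI}{\mathsf{I}}
\newcommand{\ON}{\mathsf{N}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\median}{median}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\title{Implicit Networks Beyond Constant Norms:\\ The Cost of State-Dependent Contraction Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

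\begin{document}
\maketitle

\begin{abstract}
An implicit neural network is evaluated by solving a fixed-point equation, and contraction theory is a standard way to guarantee that this can be done. With contraction factor $1-1/\kappa$, the Picard iteration takes about $\kappa$ steps. For a constant $\ell_\infty$ norm, recent algorithms need only time polynomial in the dimension and in $\log\kappa$. Contraction theory, however, also allows the metric to depend on the state.

We show that this exponential speed-up is lost under arbitrarily small state dependence. (i) If the $\ell_\infty$ norm is multiplied by a scalar weight with values in $[1,1+\delta]$, then no randomized algorithm improves on the worst-case error of the Picard iteration by more than a factor $1+O(\delta)$, already in dimension polylogarithmic in $\kappa$. (ii) Finding the equilibrium of a smooth vector field in $\real^n$ requires $2^n/(4n)$ evaluations, even if the field contracts in a Riemannian metric exponentially close to the Euclidean one and $\log\kappa$ is polynomial in $n$. An analogous bound holds near every monotonic norm. (iii) Solving $x=\ReLU(Ax+b)$ is PromiseUEOPL-hard, even if $\|A\|_\infty\le1+\delta$ and the $k$th iterate of the network is $(1+\delta)(1-1/\kappa)^k$-Lipschitz for every $k$. At $\delta=0$ the same problem is solvable in polynomial time.
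\end{abstract}

\section{Introduction}

The hidden state of an implicit neural network is the solution of a fixed-point equation \citep{bai,elghaoui}. A condition on the weights is therefore useful only if it makes the solution unique and also allows it to be computed. Since every such condition restricts the model, one would like to know the weakest condition that does both.

Contraction theory supplies a hierarchy of candidates. \citet{jafarpour} showed that a one-sided Lipschitz bound in any fixed norm makes an average iteration converge, and they built their networks on diagonally weighted $\ell_\infty$ norms. The cost of their iteration is polynomial in a condition number $\kappa$, which diverges at the boundary of the admissible set of weights. The next level of the hierarchy lets the metric vary with the state. This is the form in which contraction analysis was formulated by \citet{lohmiller}. It gives the same uniqueness and the same geometric convergence, up to a constant factor.

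For constant norms it is now known that iteration is far from optimal. In the $\ell_2$ and $\ell_\infty$ norms, among others, the fixed point can be found in time polynomial in $\log\kappa$. This paper asks whether that speed-up is a consequence of contractivity in general, or whether it needs the metric to be constant. We show that it needs a constant metric: it is lost under perturbations that change all lengths by an arbitrarily small factor.

\subsection*{Related works}

\paragraph{Contraction conditions.}
Well-posed implicit networks have been obtained from Perron--Frobenius bounds \citep{elghaoui}, Euclidean monotonicity \citep{winston}, and non-Euclidean matrix measures \citep{jafarpour}. All three use a constant norm. In systems theory, state-dependent metrics appear in Riemannian form \citep{lohmiller}, in Finsler form \citep{forni}, and as state-dependent weights on the $\ell_1$ and $\ell_\infty$ norms \citep{coogan}. Contraction with a small overshoot is studied in \citep{margaliot}.

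\paragraph{Algorithms for contractions.}
The ellipsoid method handles the $\ell_2$ norm \citep{sikorski}. Polynomially many evaluations suffice for $\ell_\infty$ \citep{cly} and for all $\ell_p$ \citep{haslebacher}. Polynomial running time was achieved in 2026 for even $p$ \citep{dfz}, for $\ell_\infty$ by OpenAI (see the exposition \citep{fearnley}, and \citep{soleymani} for a quasi-polynomial algorithm), and for $\ell_1$ \citep{ellone}.

\paragraph{Lower bounds.}
Tight lower bounds for iterative methods, such as \citep{park}, use a dimension at least as large as the number of evaluations. In low dimension, exponential lower bounds are known for Lipschitz maps without any stability property \citep{hpv}. Banach's theorem is CLS-complete when an arbitrary metric, not required to be close to a norm, is part of the input \citep{dtz}. \citet{fgms} placed piecewise linear $\ell_p$ contraction in the class UEOPL and conjectured that it is hard for that class. In view of the algorithms above, that conjecture can hold for $\ell_\infty$ only if all of UEOPL is tractable.

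Our constructions borrow several ideas. Hiding a long path goes back to \citep{hpv}. We decode the path with McShane's extension formula \citep{mcshane} and store its past at geometrically spaced ages, as in exponential histograms \citep{datar}. The recursive halving of a verifiable line comes from \citep{bpr,hubacek,fgms}. Revealing an outer coordinate only after an inner problem is solved is also the principle behind lower bounds for Tarski fixed points \citep{epry,cglry}. What is new here is that these devices can be combined while keeping the total expansion along every trajectory below $1+\delta$.

\subsection*{Contributions}

First, we determine the worst-case error achievable with $k$ evaluations of a map that contracts in the $\ell_\infty$ norm with a state-dependent weight. Up to a factor $1+O(\delta)$ it is the error of the Picard iteration, even in polylogarithmic dimension and even if the algorithm can evaluate the weight. Second, we prove lower bounds exponential in the dimension for metrics close to any monotonic norm, and for smooth Riemannian metrics close to the Euclidean one. Here $\delta$ may be exponentially small. Third, we show that the fast algorithms for a constant $\ell_\infty$ norm cannot be made robust to small relative errors in the residual. Finally, we prove computational hardness for explicit single-layer ReLU implicit networks. This establishes the hardness conjectured in \citep{fgms}, in its promise form, once an arbitrarily small overshoot is allowed. All proofs are in the appendices.

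\section{Review material}

\paragraph{Lipschitz maps.}
Let $\Omega\subseteq\real^n$ be closed and convex and let $\OF:\Omega\to\Omega$ be Lipschitz. We write $\Lip(\OF)$ for its smallest Lipschitz constant and
\[
\lip\OF(x)=\limsup_{y\to x}\frac{\|\OF(y)-\OF(x)\|}{\|y-x\|}
\]
for its pointwise constant, which is $\|D\OF(x)\|$ at interior points of differentiability. The average map is $\OF_\alpha=(1-\alpha)\OI+\alpha\OF$. We set $(z)_+=\ReLU(z)=\max\{z,0\}$ and $\sat(z)=\min\{1,(z)_+\}$. A norm is \emph{monotonic} if $|x|\le|y|$ entrywise implies $\|x\|\le\|y\|$. We normalize monotonic norms so that the coordinate vectors have length one.

\paragraph{State-dependent weights.}
Let $\lambda\in(0,1)$ and $\kappa=1/(1-\lambda)$. We call $\OF$ a \emph{$\lambda$-contraction with distortion $\delta$} if there is a continuous weight $\eta:\Omega\to[1,1+\delta]$ such that
\begin{equation}\label{eq:weight}
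\eta(\OF(x))\,\lip\OF(x)\le\lambda\,\eta(x)\qquad\text{for all }x\in\Omega .
\end{equation}
This is contraction in the metric that gives a tangent vector $v$ at $x$ the length $\eta(x)\|v\|$. It is a special case of contraction with state-dependent diagonal weights. Multiplying \eqref{eq:weight} along a trajectory and integrating along segments gives
\begin{equation}\label{eq:overshoot}
\Lip(\OF^k)\le(1+\delta)\lambda^k\qquad\text{for all }k\ge0 .
\end{equation}
Thus $\OF$ has a unique fixed point $x^*$, and the Picard iteration converges to it. Inequality \eqref{eq:overshoot} by itself makes $\OF$ a $\lambda$-contraction for the distance $\sup_k\lambda^{-k}\|\OF^k(x)-\OF^k(y)\|$, which lies between $\|x-y\|$ and $(1+\delta)\|x-y\|$.

\paragraph{Riemannian metrics.}
A vector field $f$ contracts with rate $1/\kappa$ in the metric $M(x)\succ0$ if
\begin{equation}\label{eq:riemann}
\dot M+M\,Df+Df^\top M\preceq-\tfrac2\kappa M ,
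\end{equation}
where $\dot M$ is the derivative of $M$ along $f$ \citep{lohmiller}.

\paragraph{Computational models.}
In the evaluation model an algorithm chooses points adaptively and receives exact function values. It may use randomness and unlimited computation. A lower bound for a distribution of maps implies the same bound for the worst map.

For explicit inputs we use the class PromiseUEOPL \citep{fgms}. Its defining problem gives Boolean circuits that describe a directed graph on bit strings and an integer potential that increases along edges. The edges are promised to form a single path, which starts at a given vertex of potential zero. The task is to find the end of the path. This problem is hard under subexponentially secure indistinguishability obfuscation and injective one-way functions \citep{bpr,hubacek,fgms}.

\section{Fixed-point equations and state-dependent metrics}\label{sec:main}

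We begin with the baseline $\delta=0$. The next statement follows by inserting a voting theorem of \citet{greenberg} into the elimination scheme of \citep{cly,haslebacher}. We record it to show that no known constant norm is hard in the evaluation model.

\begin{proposition}[Constant norms]\label{prop:constant}
Let $\|\cdot\|$ be any known norm on $\real^n$, and let $\Omega$ be compact and convex with diameter at most one. If $\OF:\Omega\to\Omega$ has $\Lip(\OF)\le1-1/\kappa$, then a point within $\varepsilon\in(0,1)$ of $x^*$ can be found with at most $1+n(n+1)\ln(12\kappa^2/\varepsilon)$ evaluations.
\end{proposition}

\subsection{Optimality of the Picard iteration for weighted $\ell_\infty$ norms}

\begin{theorem}[Sharp lower bound]\label{thm:sharp}
Let $\lambda\in(0,1)$, $\delta\in(0,\frac12)$ and $k\ge1$, and set
\[
d=\Big\lceil\log_2\frac{2\kappa}{\delta\lambda^k}\Big\rceil,\qquad n=4\lceil4/\delta\rceil\,d(d+1).
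\]
There is a distribution on pairs $(\OF,\eta)$, with $\OF:\real^n\to[-1,1]^n$, such that
\begin{enumerate}
\item $\OF$ is a $\lambda$-contraction with distortion $\delta$ and weight $\eta$ in the $\ell_\infty$ norm, and $\|x^*\|_\infty=1$;
\item the Picard iteration satisfies $\|\OF^k(0)-x^*\|_\infty\le(1+\delta)\lambda^k$;
\item for every randomized algorithm that evaluates $(\OF,\eta)$ at $k$ points, the output $y$ satisfies
\[
\|y-x^*\|_\infty\ge(1-2\delta)\lambda^k
\]
with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

For fixed small $\delta$, accuracy $\varepsilon$ therefore costs $\Theta(\kappa\log(1/\varepsilon))$ evaluations in dimension $O(\log^2(\kappa/\varepsilon))$. In the same dimension, Proposition~\ref{prop:constant} needs only $O(\log^5(\kappa/\varepsilon))$ evaluations when $\delta=0$.

The map in Theorem~\ref{thm:sharp} retracts the space onto a hidden curve and then moves along the curve. Each point of the curve carries random labels from its past. A point obtained by extrapolation lacks the recent labels, and the retraction sends it back to the part of the curve that is already known. A Lipschitz constant of $1+\delta$ is enough to do this. The loss is incurred only once along each trajectory, because the first step lands on the curve.

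\subsection{Monotonic norms and Riemannian metrics}

In Theorem~\ref{thm:sharp} the dimension grows with $1/\delta$, the weight may be steep, and the geometry of $\ell_\infty$ is used throughout. A second construction removes all three restrictions, at the price of a larger condition number.

\begin{theorem}[Exponential lower bound near every monotonic norm]\label{thm:all}
For $n\ge1$ and $\delta\in(0,1]$, there are $\kappa$ with $\log\kappa=O(n^3(n+\log(1/\delta)))$ and a distribution on pairs $(\OF,\eta)$ of piecewise affine maps, with $\OF:[0,1]^n\to[0,1]^n$, such that
\begin{enumerate}
\item for every $\alpha\in(0,1]$, the map $\OF_\alpha$ is a $(1-\alpha/\kappa)$-contraction with distortion $\delta$ and weight $\eta$ in the $\ell_\infty$ norm, and $\Lip(\eta)\le\delta$;
\item in every monotonic norm, $\Lip(\OF_\alpha^k)\le(1+\delta)(1-\alpha/\kappa)^k$ for all $k$, and the time-$t$ map of $\dot x=\OF(x)-x$ is $(1+\delta)e^{-t/\kappa}$-Lipschitz;
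\item a randomized algorithm that evaluates $(\OF,\eta)$ at fewer than $2^n/(4n)$ points finds $y$ with $\|y-x^*\|_\infty\le\frac1{10}$ with probability less than $\frac13$.
\end{enumerate}
\end{theorem}

Nonsmoothness is not the source of the difficulty. The same bound holds in the classical setting of \citep{lohmiller}.

\begin{theorem}[Exponential lower bound for Riemannian contraction]\label{thm:riemann}
For $n\ge1$ and $\delta\in(0,1]$, there are $\kappa$ with $\log\kappa=\poly(n,\log(1/\delta))$ and a distribution on $C^\infty$ vector fields $f$ such that
\begin{enumerate}
\item the cube $[0,1]^n$ is forward invariant, and $\|Df\|_2\le1$ on it;
\item on the cube, \eqref{eq:riemann} holds for a $C^\infty$ metric with $e^{-\delta}I_n\preceq M(x)\preceq e^{\delta}I_n$;
\item a randomized algorithm that evaluates $f$ at fewer than $2^n/(4n)$ points finds a point within $\frac1{10}$ of the equilibrium with probability less than $\frac13$.
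\end{enumerate}
\end{theorem}

In both theorems one may take $\delta=2^{-n}$ and still have $\log\kappa$ polynomial in $n$. At $\delta=0$, Theorem~\ref{thm:riemann} would concern a strongly monotone operator, whose zero can be found in polynomial time by the ellipsoid method.

\subsection{Perturbed evaluations}

The maps of Theorem~\ref{thm:all} are close to exact contractions, in a sense that has a consequence for constant norms as well.

\begin{corollary}[Relative errors]\label{cor:relative}
Let $n$, $\delta$ and $\kappa$ be as in Theorem~\ref{thm:all}. Consider maps $\bar\OF:[0,1]^n\to[0,1]^n$ with $\Lip(\bar\OF)\le1-1/\kappa$ in the $\ell_\infty$ norm. Suppose that an evaluation at $x$ may be wrong by up to $\delta\|\bar\OF(x)-x\|_\infty$. Then locating the fixed point within $\frac1{10}$, with probability at least $\frac13$, takes at least $2^n/(4n)$ evaluations in the worst case.
\end{corollary}

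\section{Complexity analysis of implicit neural networks}\label{sec:networks}

We now remove the oracle. Consider the model of \citep{elghaoui,jafarpour,winston} with the ReLU activation and with the input absorbed into a bias,
\begin{equation}\label{eq:network}
x=\ReLU(Ax+b)=:\ON(x).
\end{equation}

\begin{theorem}[Hardness of evaluating a stable implicit network]\label{thm:network}
Let $\delta\in(0,1]$ be rational. The following problem is PromiseUEOPL-hard. The input consists of rational $A$, $b$, $\lambda<1$ and $\varepsilon>0$, written in binary, with the promise that in the $\ell_\infty$ norm
\begin{equation}\label{eq:promise}
\|A\|_\infty\le1+\delta\qquad\text{and}\qquad\Lip(\ON^k)\le(1+\delta)\lambda^k\quad\text{for all }k\ge0 .
\end{equation}
The task is to find a point within $\varepsilon$ of the unique solution of \eqref{eq:network}. The reduction takes time polynomial in its input and in $\log(1/\delta)$.
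\end{theorem}

For $\delta=0$, the promise makes $\ON$ an $\ell_\infty$ contraction, and the problem is solvable in polynomial time \citep[Theorem~4.1]{fearnley}. For $\delta>0$, the Picard iteration still converges from every initial point, and the distance between two runs never exceeds $1+\delta$ times its initial value. Nevertheless, no polynomial-time solver exists unless all of PromiseUEOPL is solvable in polynomial time. Asking only for a small residual does not help, because \eqref{eq:promise} gives $\|x-x^*\|_\infty\le(1+\delta)\kappa\|\ON(x)-x\|_\infty$.

\section{Theoretical comparisons}

The table compares the two regimes. The first three rows count evaluations at constant accuracy. In the first row $n$ is polylogarithmic in $\kappa$, and in the next two $\log\kappa$ is polynomial in $n$.

\begin{center}
\begin{tabular}{lll}
\toprule
Setting & $\delta=0$ & $\delta>0$\\
\midrule
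$\ell_\infty$ norm & $\poly(\log\kappa)$ \citep{cly} & $\Theta(\kappa)$, Theorem~\ref{thm:sharp}\\
Any monotonic norm & $\poly(n)$, Proposition~\ref{prop:constant} & $\ge2^n/(4n)$, Theorem~\ref{thm:all}\\
Smooth Euclidean flows & $\poly(n)$, ellipsoid method & $\ge2^n/(4n)$, Theorem~\ref{thm:riemann}\\
Network \eqref{eq:network} & polynomial time \citep{fearnley} & PromiseUEOPL-hard, Theorem~\ref{thm:network}\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Scope of the results.}
All of the hard instances have a large condition number, as they must, since iteration is efficient otherwise. The weight can be evaluated by the algorithm in Theorems~\ref{thm:sharp} and~\ref{thm:all}, but the metric of Theorem~\ref{thm:riemann} is not given to it. The promise \eqref{eq:promise} concerns the given bias $b$ only. We therefore do not settle the complexity of networks that are well posed for every bias, which is the P-matrix linear complementarity problem. Nor do we settle the running time for an arbitrary constant norm, because Proposition~\ref{prop:constant} counts evaluations only.

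\section{Conclusion}

Constant and nearly constant contraction metrics give almost identical convergence guarantees, but the costs of computing the equilibrium differ exponentially. With a state-dependent $\ell_\infty$ weight the Picard iteration is optimal, and explicit ReLU networks with an arbitrarily small overshoot are hard to evaluate. A model class that is enlarged from norm conditions to general contraction metrics thus gives up worst-case solvers with logarithmic dependence on the condition number. It would be useful to find structured families of state-dependent metrics for which such solvers still exist.

\begin{thebibliography}{99}\small

\bibitem[Bai et~al.(2019)]{bai} S.~Bai, J.~Z. Kolter, and V.~Koltun. Deep equilibrium models. In \emph{NeurIPS}, 2019.

\bibitem[Bitansky et~al.(2015)]{bpr} N.~Bitansky, O.~Paneth, and A.~Rosen. On the cryptographic hardness of finding a Nash equilibrium. In \emph{FOCS}, 2015.

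\bibitem[Browder(1968)]{browder} F.~E. Browder. The fixed point theory of multi-valued mappings in topological vector spaces. \emph{Mathematische Annalen}, 177:283--301, 1968.

\bibitem[Chen et~al.(2026)]{cglry} X.~Chen, R.~Gao, Y.~Li, A.~Rubinstein, and M.~Yannakakis. Tarski fixed points in quasi-FPT queries. arXiv:2610.07055, 2026.

\bibitem[Chen et~al.(2024)]{cly} X.~Chen, Y.~Li, and M.~Yannakakis. Computing a fixed point of contraction maps in polynomial queries. In \emph{STOC}, 2024.

\bibitem[Preprint(2026)]{ellone} Computing fixed points of $\ell_1$-contractions in polynomial time. arXiv:2612.23939, 2026.

\bibitem[Coogan(2019)]{coogan} S.~Coogan. A contractive approach to separable Lyapunov functions for monotone systems. \emph{Automatica}, 106:349--357, 2019.

\bibitem[Daskalakis et~al.(2026)]{dfz} C.~Daskalakis, G.~Farina, and B.~H. Zhang. Polynomial-time computation of $\ell_p$-contraction fixed points for even $p$. arXiv:2607.23863, 2026.

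\bibitem[Daskalakis et~al.(2018)]{dtz} C.~Daskalakis, C.~Tzamos, and M.~Zampetakis. A converse to Banach's fixed point theorem and its CLS-completeness. In \emph{STOC}, 2018.

\bibitem[Datar et~al.(2002)]{datar} M.~Datar, A.~Gionis, P.~Indyk, and R.~Motwani. Maintaining stream statistics over sliding windows. \emph{SIAM Journal on Computing}, 31(6):1794--1813, 2002.

\bibitem[El~Ghaoui et~al.(2021)]{elghaoui} L.~El~Ghaoui, F.~Gu, B.~Travacca, A.~Askari, and A.~Tsai. Implicit deep learning. \emph{SIAM Journal on Mathematics of Data Science}, 3(3):930--958, 2021.

\bibitem[Etessami et~al.(2020)]{epry} K.~Etessami, C.~Papadimitriou, A.~Rubinstein, and M.~Yannakakis. Tarski's theorem, supermodular games, and the complexity of equilibria. In \emph{ITCS}, 2020.

\bibitem[Fearnley(2026)]{fearnley} J.~Fearnley. How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time. arXiv:2612.02217, 2026.

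\bibitem[Fearnley et~al.(2020)]{fgms} J.~Fearnley, S.~Gordon, R.~Mehta, and R.~Savani. Unique end of potential line. \emph{Journal of Computer and System Sciences}, 114:1--35, 2020. arXiv:1811.03841.

\bibitem[Forni and Sepulchre(2014)]{forni} F.~Forni and R.~Sepulchre. A differential Lyapunov framework for contraction analysis. \emph{IEEE Transactions on Automatic Control}, 59(3):614--628, 2014.

\bibitem[Greenberg(1979)]{greenberg} J.~Greenberg. Consistent majority rules over compact sets of alternatives. \emph{Econometrica}, 47(3):627--636, 1979.

\bibitem[Haslebacher et~al.(2025)]{haslebacher} S.~Haslebacher, J.~Lill, P.~Schnider, and S.~Weber. Query-efficient fixpoints of $\ell_p$-contractions. In \emph{FOCS}, 2025.

\bibitem[Hirsch et~al.(1989)]{hpv} M.~D. Hirsch, C.~H. Papadimitriou, and S.~A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. \emph{Journal of Complexity}, 5(4):379--416, 1989.

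\bibitem[Hub\'a\v{c}ek and Yogev(2017)]{hubacek} P.~Hub\'a\v{c}ek and E.~Yogev. Hardness of continuous local search: Query complexity and cryptographic lower bounds. In \emph{SODA}, 2017.

\bibitem[Jafarpour et~al.(2021)]{jafarpour} S.~Jafarpour, A.~Davydov, A.~V. Proskurnikov, and F.~Bullo. Robust implicit networks via non-Euclidean contractions. In \emph{NeurIPS}, 2021. arXiv:2106.03194.

\bibitem[Lohmiller and Slotine(1998)]{lohmiller} W.~Lohmiller and J.-J.~E. Slotine. On contraction analysis for non-linear systems. \emph{Automatica}, 34(6):683--696, 1998.

\bibitem[Margaliot et~al.(2016)]{margaliot} M.~Margaliot, E.~D. Sontag, and T.~Tuller. Contraction after small transients. \emph{Automatica}, 67:178--184, 2016.

\bibitem[McShane(1934)]{mcshane} E.~J. McShane. Extension of range of functions. \emph{Bulletin of the AMS}, 40:837--842, 1934.

\bibitem[Park and Ryu(2022)]{park} J.~Park and E.~K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. In \emph{ICML}, 2022.

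\bibitem[Sikorski et~al.(1993)]{sikorski} K.~Sikorski, C.~W. Tsay, and H.~Wo\'zniakowski. An ellipsoid algorithm for the computation of fixed points. \emph{Journal of Complexity}, 9(1):181--200, 1993.

\bibitem[Soleymani and Farina(2026)]{soleymani} A.~Soleymani and G.~Farina. A quasipolynomial algorithm for $\ell_\infty$ contractions. arXiv:2610.30122, 2026.

\bibitem[Winston and Kolter(2020)]{winston} E.~Winston and J.~Z. Kolter. Monotone operator equilibrium networks. In \emph{NeurIPS}, 2020.

\end{thebibliography}

\appendix

\section{Proofs of Proposition~\ref{prop:constant} and Theorem~\ref{thm:sharp}}

\begin{proof}[Proof of Proposition~\ref{prop:constant}]
For a finite nonempty set $Z$, let $P(x)$ be the set of $y\in\Omega$ such that $\|y-z\|<\|x-z\|$ for more than $\frac n{n+1}|Z|$ points $z\in Z$. We first show that $P(x)$ is empty for some $x\in\Omega$, which is Greenberg's theorem in this setting.

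Browder's theorem \citep{browder} states that a set-valued self-map of a compact convex set, with nonempty convex values and open preimages of points, has a fixed point. If no $P(x)$ were empty, it would give an $x$ in the convex hull of $P(x)$, and hence in the convex hull of $n+1$ points of $P(x)$. By counting, some $z\in Z$ is strictly closer to each of these points than to $x$. This contradicts convexity of the norm.

Now let $\zeta=\varepsilon/(4\kappa^2)$ and start with a $\zeta$-net $Z$ of $\Omega$ of size at most $(3/\zeta)^n$. Evaluate $\OF$ at a point $x$ with $P(x)=\emptyset$. If $\|\OF(x)-x\|\le\varepsilon/\kappa$, then $\|x-x^*\|\le\varepsilon$ and we stop. Otherwise keep only those $z$ with $\|\OF(x)-z\|<\|x-z\|$, and repeat. In this case $\|x-x^*\|>2\kappa\zeta$, so a net point $z^*$ within $\zeta$ of $x^*$ satisfies
\[
\|\OF(x)-z^*\|\le(1-1/\kappa)\|x-x^*\|+\zeta<\|x-x^*\|-\zeta\le\|x-z^*\|
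\]
and is kept. Each repetition multiplies $|Z|$ by at most $n/(n+1)$, and the bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Put $S=2^d$, $R=\lceil4/\delta\rceil$ and $\mu=R/(R-2)\le1+\delta$. We build a map with values in $[-S,S]^n$. Rescaling space by $1/S$ then gives the statement.

\emph{The curve.}
Split the $n$ coordinates into blocks of length $2d$, indexed by a level $l\in\{0,\dots,d\}$ and a residue modulo $2R$. Draw independent uniform labels $v_0,\dots,v_{S-1}\in\{-1,1\}^{2d}$. A \emph{pair} $(l,j)$ consists of a level $l$ and a multiple $j$ of $2^l$ with $0\le j<S$. There are fewer than $2S$ pairs. To $(l,j)$ we assign the block with level $l$ and residue $j/2^l$, and the function
\[
\varphi_{l,j}(s)=\big(\min\{s-j,\;j+2R2^l-s\}\big)_+ .
\]
For $s\in[0,S]$, let each block of $\Gamma(s)$ be the sum of $\varphi_{l,j}(s)v_j$ over the pairs assigned to it. The supports of these functions have disjoint interiors, so $\Gamma$ is $1$-Lipschitz. Since $\varphi_{l,j}(s)\le s=\varphi_{d,0}(s)$, we have $\|\Gamma(s)\|_\infty=s$.

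\emph{The map.}
If $\xi$ is the block of $x$ assigned to $(l,j)$, let $m_{l,j}(x)=(\min_i v_{j,i}\,\xi_i)_+$. This function is $1$-Lipschitz, and it is positive only if $\xi$ has exactly the sign pattern $v_j$. Define
\begin{gather*}
D(x,s)=\max_{(l,j)}\big(\varphi_{l,j}(s)-m_{l,j}(x)\big)_+,\qquad
p(x)=\max_{s\in[0,S]}\big(s-\mu D(x,s)\big),\\
\omega(x)=\min\{S,m_{d,0}(x)\},\qquad \tau(x)=\min\{\omega(x),\,p(x)+1\},\\
\OF(x)=\Gamma\big(S-\lambda(S-\tau(x))\big),\qquad
\eta(x)=1+(\mu-1)\sat\big(\omega(x)-p(x)\big).
\end{gather*}
Taking $s=0$ shows that $p\ge0$, so $\tau\in[0,S]$. The function $p$ is $\mu$-Lipschitz and $\omega$ is $1$-Lipschitz. Moreover $D(\Gamma(s),s)=0$, and hence
\begin{equation}\label{eq:Ddist}
D(x,s)\le\|x-\Gamma(s)\|_\infty .
\end{equation}

Regarding (i) and (ii), the pair $(d,0)$ gives $D(\Gamma(t),s)\ge s-t$. Therefore $p$, $\omega$ and $\tau$ all equal $t$ at $\Gamma(t)$. It follows that $\eta(\OF(x))=1$ for every $x$, and that $x^*=\Gamma(S)$ is a fixed point. If $\omega(x)-p(x)<1$, then $\tau=\omega$ near $x$, so $\lip\OF(x)\le\lambda\le\lambda\eta(x)$. Otherwise $\eta(x)=\mu$ and $\lip\OF(x)\le\lambda\mu$. This proves \eqref{eq:weight}, and (ii) follows from \eqref{eq:overshoot}.

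Regarding (iii), we first claim that, for every integer $z\in[0,S]$,
\begin{equation}\label{eq:missing}
m_{l,j}(x)=0\ \text{ for all pairs with }j\ge z
\quad\Longrightarrow\quad
\mu D(x,s)\ge s-z\ \text{ for all }s .
\end{equation}
Let $s>z$. Take the least $l\ge0$ with $R2^l\ge s-z$, so that $l\le d$, and take the least mult $j$ of $2^l$ with $j\ge z$. If $l=0$, then $j=z$. Otherwise $j-z<2^l<2(s-z)/R$. In both cases $0<s-j\le R2^l$, and so
\[
D(x,s)\ge\varphi_{l,j}(s)=s-j\ge(1-2/R)(s-z).
\]
This proves \eqref{eq:missing}. Its conclusion implies $p(x)\le z$.

Set $z_0=0$ and $z_{i+1}=\min\{S,\lceil S-\lambda(S-z_i)\rceil+1\}$. This sequence is nondecreasing and satisfies $S-z_{i+1}\ge\lambda(S-z_i)-2$. Hence
\[
S-z_k\ge\lambda^kS-2\kappa\ge(1-\delta)\lambda^kS .
\]
Fix the random choices of the algorithm. Consider a modified run, with queries $x^0,\dots,x^{k-1}$ and output $x^k$, in which query $x^i$ is answered by the formulas above with $m_{l,j}$ replaced by zero for all $j\ge z_i$. By the proof of \eqref{eq:missing}, the value of $\tau$ used in this answer is at most $z_i+1$. The returned point is therefore $\Gamma(s)$ for some $s\le z_{i+1}$, and the whole answer depends only on labels with index less than $z_{i+1}$.

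By induction, $x^i$ is independent of the labels with index at least $z_i$. The probability that $m_{l,j}(x^i)>0$ for some $i\le k$ and some pair with $j\ge z_i$ is thus at most
\[
(k+1)\cdot2S\cdot2^{-2d}\le\delta,
\]
where we used $k+1\le\kappa\lambda^{-k}\le\delta S/2$. Outside this event the modified run is the true run. Then \eqref{eq:Ddist} and \eqref{eq:missing} give
\[
\|x^k-x^*\|_\infty\ge D(x^k,S)\ge\frac{S-z_k}{\mu}\ge(1-2\delta)\lambda^kS.\qedhere
\]
\end{proof}

\section{Proofs of Theorems~\ref{thm:all} and~\ref{thm:riemann} and of Corollary~\ref{cor:relative}}\label{app:cascade}

\subsection{A triangular system that encodes a line}

Let $Q$ be a power of two. A \emph{verifiable line} is a sequence of labels $v_0,\dots,v_{2^n}\in\{0,\dots,Q-1\}$, of which $v_0$ is given. A \emph{call} $(t,w)$, with $t<2^n$, reveals whether $w=v_t$ and, if so, returns $v_{t+1}$. Set
\[
c=\frac{\delta}{4n},\qquad \theta_n=\frac1Q,\qquad
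\theta_l=\frac{c\,\theta_{l+1}}{10\cdot5^nQ}\quad(1\le l<n),\qquad r=\frac{\theta_1}{32}.
\]
Given $x\in\real^n$, start from $t_n=0$ and $a_n=5$, and for $l=n,\dots,1$ define
\begin{equation}\label{eq:cascade}
\begin{aligned}
j_l&=t_l+2^{l-1}, &
T_l&=\theta_l\,v_{j_l}\sat(a_l-1),\\
h_l&=\sat\big(2-16\,|x_l/\theta_l-v_{j_l}|\big), &
u_l&=\min\{a_l,\;2+3h_l\},\\
a_{l-1}&=5\sat(\min\{u_l,3-u_l\})+5\sat(u_l-4),\quad &
t_{l-1}&=\begin{cases}j_l,&u_l>4,\\ t_l,&u_l\le4.\end{cases}
\end{aligned}
\end{equation}
We call $T_l(x)\in[0,1]$ the \emph{target} of coordinate $l$, and $e_l(x)=|x_l-T_l(x)|$ its \emph{error}. Coordinate $l$ is responsible for the midpoint of the segment $[t_l,t_l+2^l]$ of the line. Until it holds that label, the lower coordinates work on the first half of the segment. Afterwards they work on the second half. The signal $a_{l-1}$ vanishes during the change.

\begin{lemma}[Weak coupling]\label{lem:lip}
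The target $T_l$ depends only on $x_{l+1},\dots,x_n$ and is $c$-Lipschitz in the $\ell_\infty$ norm.
\end{lemma}

\begin{proof}
Take two points $x,x'$, and mark the quantities at $x'$ with primes. Let $\Delta_l=|a_l-a_l'|$ if $t_l=t_l'$, and $\Delta_l=a_l+a_l'$ otherwise. If $t_l\ne t_l'$, then $t_{l-1}\ne t_{l-1}'$, and $a_{l-1}\le5a_l$ gives $\Delta_{l-1}\le5\Delta_l$. If $t_l=t_l'$, then
\[
\Delta_{l-1}\le5|u_l-u_l'|\le5\max\{\Delta_l,\;48|x_l-x_l'|/\theta_l\}.
\]
The first inequality holds because $a_{l-1}$ is a $5$-Lipschitz function of $u_l$ that vanishes at $u_l=4$. Since $\Delta_n=0$, induction gives $\Delta_l\le48\cdot5^{n-l}\max_{i>l}|x_i-x_i'|/\theta_{l+1}$ for $l<n$. Therefore
\begin{equation}\label{eq:Delta}
|T_l-T_l'|\le Q\theta_l\Delta_l\le c\max_{i>l}|x_i-x_i'| ,
\end{equation}
while $T_n$ is constant.
\end{proof}

\begin{lemma}[Availability of labels]\label{lem:labels}
Given $x$, one can use $n+1$ calls to compute $T_l(x)$ for every $l$ such that $e_i(x)\le2r$ for all $i<l$. For such an $l$, if $a_l>1$ and $h_l=0$, then $j_l=t_0+1$.
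\end{lemma}

\begin{proof}
We can have $h_i>0$ only if $v_{j_i}$ is the integer nearest to $x_i/\theta_i$. One call per level therefore determines all $h_i,u_i,a_i,t_i$, and it identifies $v_{j_i}$ whenever $h_i>0$. Either $t_0=0$, or $t_0=j_i$ for the least $i$ with $u_i>4$, in which case $h_i>0$. So $v_{t_0}$ is known, and one more call gives $v_{t_0+1}$.

If $a_l\le1$, then $T_l=0$. If $h_l>0$, then $v_{j_l}$ is known. In the remaining case $u_l\in(1,2]$, so $t_{l-1}=t_l$ and $a_{l-1}=5$. Whenever $a_i=5$ and $e_i\le2r\le\theta_i/16$, we have $h_i=1$, $u_i=5$, $t_{i-1}=j_i$ and $a_{i-1}=5$. Applying this for $i=l-1,\dots,1$ gives $t_0=t_l+2^{l-1}-1=j_l-1$.
\end{proof}

\begin{lemma}[Random lines]\label{lem:random}
Let $Q=2^{n+4}$ and let the labels be independent and uniform. An algorithm that makes fewer than $2^{n-1}$ calls outputs a number within $\frac1{10}+r$ of $v_{2^{n-1}}/Q$ with probability less than $\frac13$.
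\end{lemma}

\begin{proof}
Number the calls from zero. Modify the run by rejecting call number $i$ whenever its index $t$ exceeds $i$. In the modified run, call number $i$ depends only on $v_0,\dots,v_i$, so it is rejected wrongly with probability at most $1/Q$. Hence the two runs differ with probability at most $\frac1{32}$. The modified output is independent of $v_{2^{n-1}}$, and it is accurate for at most $Q/5+2$ values of that label. The success probability is at most $\frac1{32}+\frac15+\frac1{16}<\frac13$.
\end{proof}

\subsection{The piecewise affine map}

Let
\[
w_l=(r/4)^{l-1},\qquad s_1=r/4,\qquad s_{l+1}=\frac{\delta c\,r\,w_n}{20}\,s_l,\qquad \lambda=1-s_{n+1}.
\]
Then $\log\kappa=O(n^3(n+\log Q+\log(1/\delta)))$. For $x\in[0,1]^n$ define
\begin{equation}\label{eq:map}
\begin{gathered}
\sigma_l=s_l\sat\Big(2-\frac1r\max_{i<l}e_i\Big),\qquad
\OG_l(x)=\median\{x_l-\sigma_l,\;T_l,\;x_l+\sigma_l\},\qquad \OF=\lambda\OG,\\
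V(x)=\max_l w_l\,(e_l-r/2)_+,\qquad \eta=1+\tfrac\delta4V,
\end{gathered}
\end{equation}
with $\sigma_1=s_1$. Since $\OG_l(x)$ lies between $x_l$ and $T_l$, the map $\OF$ sends the cube into itself. The errors are $2$-Lipschitz and at most one. Thus $1\le\eta\le1+\delta/4$ and $\Lip(\eta)\le\delta$.

\begin{lemma}[Decrease of the weight]\label{lem:decrease}
Let $\alpha\in(0,1]$ and $x'=\OF_\alpha(x)$. Then $V(x')\le V(x)$. If $i$ is the least index with $e_i(x)\ge r$, then $V(x')\le V(x)-\alpha w_is_i/2$.
\end{lemma}

\begin{proof}
Coordinate $l$ moves toward $T_l(x)$ by $\alpha\min\{e_l,\sigma_l\}$, and the factor $\lambda$ displaces it by at most $\alpha s_{n+1}$. In particular, it moves by at most $2\alpha s_l$. By Lemma~\ref{lem:lip}, its target moves by at most $2\alpha s_{l+1}$. Therefore
\[
e_l(x')\le e_l-\alpha\min\{e_l,\sigma_l\}+3\alpha s_{l+1}.
\]
Suppose that $\sigma_l=s_l$, and note that $3s_{l+1}\le s_l/2$. If $e_l\ge s_l$, then $e_l(x')\le e_l-\alpha s_l/2$. Otherwise $e_l(x')\le\frac32s_l<r/2$. In both cases
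\begin{equation}\label{eq:term}
w_l\,(e_l(x')-r/2)_+\le\big(V(x)-\alpha w_ls_l/2\big)_+ .
\end{equation}
If all errors are less than $r$, then \eqref{eq:term} holds for every $l$ and we are done. Otherwise it holds for all $l\le i$, and for these $w_ls_l\ge w_is_i$. Furthermore
\[
V(x)-\alpha w_is_i/2\ge w_i(r/2-r/8)>w_ir/4 ,
\]
whereas each term of $V(x')$ with $l>i$ is at most $w_{i+1}=w_ir/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Regarding (i) and (ii), fix a monotonic norm. For $v\in\real^n$, let $\langle v\rangle$ be the vector with entries $\max\{|v_l|,c\|v\|_\infty\}$, and put $\|v\|_c=\|\langle v\rangle\|$. This is a norm, and
\[
\|v\|\le\|v\|_c\le(1+cn)\|v\|=(1+\delta/4)\|v\|.
\]
For the $\ell_\infty$ norm the two norms coincide.

Fix $x$ and let $i$ be the least index with $e_i(x)\ge r$. Near $x$, the function $\sigma_l$ is constant for $l\le i$ and is $(2s_{i+1}/r)$-Lipschitz in $\ell_\infty$ for $l>i$. Put
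\[
\beta=\frac{2s_{i+1}}{cr}\le\frac{\delta w_is_i}{10}.
\]
If no such $i$ exists, all $\sigma_l$ are constant near $x$ and we put $\beta=0$. The median is nonexpansive in $\ell_\infty$, so for small $v$ with $x+v$ in the cube,
\[
|\OG_l(x+v)-\OG_l(x)|\le\max\{|v_l|+c\beta\|v\|_\infty,\;c\|v\|_\infty\}\le(1+\beta)\langle v\rangle_l .
\]
Hence $\langle\OG(x+v)-\OG(x)\rangle\le(1+\beta)\langle v\rangle$ entrywise. In the norm $\|\cdot\|_c$ we obtain
\[
\lip\OF_\alpha(x)\le1-\alpha+\alpha\lambda(1+\beta)\le(1-\alpha/\kappa)(1+\alpha\beta).
\]
By Lemma~\ref{lem:decrease} and $\eta\le\frac54$, we have $\eta(x)/\eta(\OF_\alpha(x))\ge1+\alpha\beta$. So \eqref{eq:weight} holds for $\OF_\alpha$ in the norm $\|\cdot\|_c$, with factor $1-\alpha/\kappa$. This proves (i). It also gives $\Lip(\OF_\alpha^k)\le(1+\delta/4)^2(1-\alpha/\kappa)^k$ in the original norm. The time-$t$ map is the limit of the Euler approximations $\OF_{t/k}^k$, and (ii) follows.

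Regarding (iii), Lemma~\ref{lem:decrease} shows that all errors at the fixed point are less than $r$. In particular,
\begin{equation}\label{eq:solution}
|x_n^*-v_{2^{n-1}}/Q|<r .
\end{equation}
We claim that $\OF(x)$ and $\eta(x)$ can be computed with $n+1$ calls. Let $l^*$ be the least index with $e_{l^*}(x)>2r$, or let $l^*=n$ if there is none. Lemma~\ref{lem:labels} provides $T_1,\dots,T_{l^*}$ in turn. For $l>l^*$ we have $\sigma_l=0$, so $\OG_l(x)=x_l$. The corresponding term of $V$ is at most $w_{l^*}r/4$, which is less than the term with index $l^*$. Thus
\begin{equation}\label{eq:irrelevant}
\text{$\OF(x)$ and $\eta(x)$ do not change if each $T_l(x)$, $l>l^*$, is replaced by any number in $[0,1]$.}
\end{equation}
This proves the claim. Now (iii) follows from \eqref{eq:solution} and Lemma~\ref{lem:random}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:relative}]
Let $\bar\OF$ be the map \eqref{eq:map} with every $\sigma_l$ replaced by the constant $s_l$. By Lemma~\ref{lem:lip}, $\Lip(\bar\OF)\le\lambda$ in $\ell_\infty$. The two maps agree wherever all errors are less than $r$, so they have the same fixed point. At any other point, let $i$ be the least index with $e_i\ge r$. Then
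\[
\|\OF(x)-\bar\OF(x)\|_\infty\le s_{i+1}\le\delta s_i/2,\qquad
|\bar\OF_i(x)-x_i|\ge s_i-s_{n+1}\ge s_i/2 .
\]
So $\OF$ is an admissible inexact evaluation of $\bar\OF$, and Theorem~\ref{thm:all}(iii) applies.
\end{proof}

\subsection{The smooth vector field}

\begin{proof}[Proof of Theorem~\ref{thm:riemann}]
Let $\tilde T$ be the convolution of $T=(T_1,\dots,T_n)$ with a product mollifier supported in the $\ell_\infty$ ball of radius $r/4$. Each $\tilde T_l$ is smooth and $c$-Lipschitz, takes values in $[0,1]$, and depends only on $x_{l+1},\dots,x_n$. It is within $r/4$ of $T_l$, and its second partial derivatives are $O(1/r)$. Hence $\rho=\Psi(x)=x-\tilde T(x)$ is a triangular diffeomorphism, with $\|D\Psi-I_n\|_2\le c\sqrt n\le\delta/4$.

Fix a smooth function $\chi:\real\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $(-2,2)$. With $\gamma=\delta/(4n)$ and a small $\epsilon>0$ chosen below, define
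\[
g_l=\prod_{i<l}\chi(2^l\rho_i/r),\qquad f_l(x)=-\epsilon^l g_l\,\rho_l,\qquad
M(x)=e^{\gamma\|\rho\|_2^2}\,D\Psi^\top D\Psi .
\]
Each coordinate moves toward a point of $[0,1]$, so the cube is forward invariant. On the cube $\|\rho\|_2^2\le n$, which gives $e^{-\delta}I_n\preceq M\preceq e^\delta I_n$. The only equilibrium is $\rho=0$, because $g_l=1$ at the least $l$ with $\rho_l\ne0$. At the equilibrium, $x_n=v_{2^{n-1}}/Q$.

\emph{Contraction.}
In the coordinates $\rho$ the field is $\hat f=-\sum_l\epsilon^lg_l\rho_lU_l$, where $U_l$ is column $l$ of $D\Psi$. Entry $l$ of $U_l$ is one and its later entries are zero. Condition \eqref{eq:riemann} with $\kappa=2\epsilon^{-n}$ becomes
\begin{equation}\label{eq:goal}
v^\top D\hat f\,v+\gamma\rho^\top\hat f\le-\epsilon^n/2\qquad\text{for all }\|v\|_2=1 .
\end{equation}
At a given point, let $m\le n$ be the largest index such that $|\rho_i|<2^{-m}r$ for all $i<m$. Then $g_1,\dots,g_m$ are identically one near that point. If $m<n$, then also $|\rho_i|\ge2^{-n}r$ for some $i\le m$. Put $E=\sum_{l\le m}\epsilon^l(v_l^2+\gamma\rho_l^2)$. By the triangular form of the columns, the left side of \eqref{eq:goal} is at most
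\[
-E+K\sum_{i<l\le m}\epsilon^l\big(|v_l||v_i|+|\rho_l||v_i|+\gamma|\rho_l||\rho_i|\big)+K\epsilon^{m+1}.
\]
The last term collects the indices $l>m$ and is absent if $m=n$. The constant $K\ge1$ depends only on bounds for the $g_l$, the $U_l$ and their first derivatives. It is independent of $\epsilon$ and of the line, and $\log K=\poly(n,\log(1/\delta))$.

For $i<l$ we have $\epsilon^l\le\sqrt\epsilon\,\epsilon^{(l+i)/2}$, so the middle term is at most $3Kn^2\sqrt{\epsilon/\gamma}\,E$. Choose $\epsilon$ so small that this is at most $E/2$, that $4K\epsilon\le\gamma4^{-n}r^2$, and that $\|Df\|_2\le1$ on the cube. This is possible with $\log(1/\epsilon)=\poly(n,\log(1/\delta))$. If $m=n$, then $E\ge\epsilon^n$. If $m<n$, then $E\ge\gamma\epsilon^m4^{-n}r^2\ge4K\epsilon^{m+1}$. In both cases \eqref{eq:goal} follows.

\emph{Lower bound.}
By Lemma~\ref{lem:random}, it suffices to compute $f(x)$ with $2n$ calls. Let $\mathcal B$ be the $\ell_\infty$ ball of radius $r/4$ around $x$. By \eqref{eq:Delta}, $\Delta_l<1$ for any two points of $\mathcal B$. So all points of $\mathcal B$ with $a_l>1$ have the same $t_l$, and only at these points does $v_{j_l}$ affect $T_l$ or $u_l$. Also, at most one integer lies within $\frac18$ of the set $\{y_l/\theta_l:y\in\mathcal B\}$. One call per level therefore determines the functions $t_l$, $a_l$ and $u_l$ on all of $\mathcal B$.

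Now compute $\rho_1,\rho_2,\dots$ in this order. If $g_l=0$, then all later $g_{l'}$ vanish as well, and so do the remaining components of $f$. If $g_l\ne0$, then $|\rho_i|\le r/2$ for $i<l$, and therefore $e_i\le2r$ throughout $\mathcal B$ for $i<l$. By the proof of Lemma~\ref{lem:labels}, at most one further call supplies the single label on which $T_l$ depends in $\mathcal B$. This determines $\tilde T_l(x)$ and $\rho_l$.
\end{proof}

\section{Proof of Theorem~\ref{thm:network}}

\begin{proof}
We turn the input into a verifiable line, compute the map \eqref{eq:map} by a feedforward network, and close that network into a loop.

\emph{Step 1: a verifiable line.}
Take a PromiseUEOPL instance whose vertices are integers below $Q$ and whose potentials are at most $2^{n-1}$. Let $v_t$ be the last vertex of the path with potential at most $t$. A vertex is $v_t$ exactly when it lies on the path, has potential at most $t$, and is either the end of the path or followed by a vertex of potential greater than $t$. By the promise, a vertex lies on the path exactly when it is the start or has an incident edge. These conditions can be checked with the given circuits, and $v_{t+1}$ is either $v_t$ or its successor. Thus calls are answered by a Boolean circuit of polynomial size, and $v_{2^{n-1}}$ is the end of the path.

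Let $\OF$ be the map \eqref{eq:map} for this line. The proofs of Theorem~\ref{thm:all}(ii), of \eqref{eq:solution} and of \eqref{eq:irrelevant} apply to every line and every $Q$. By \eqref{eq:solution}, a point within $1/(4Q)$ of $x^*$ reveals the end of the path.

\emph{Step 2: a feedforward network for $\OF$ on the cube.}
It is enough to give a circuit of polynomial size that uses $\min$, $\max$ and affine operations with rational coefficients of polynomial length. Boolean gates are realized by $\min$, $\max$ and $z\mapsto1-z$. They are exact on $\{0,1\}$ and preserve $[0,1]$.

Let $\xi_l=\min\{Q,x_l/\theta_l\}$. The distance $d_l=\dist(\xi_l,\mathbb Z)$ is obtained by applying the folds $z\mapsto\min\{z,2^k-z\}$ for $k=\log_2Q,\dots,0$. To round $\xi_l$, start from $z=\xi_l$ and, for the same values of $k$, output $\sat(2(z-2^k)+\frac32)$ and subtract $2^k$ times this output from $z$. If $d_l\le\frac14$, the outputs are exactly the bits of the integer nearest to $\xi_l$.

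We compute \eqref{eq:cascade} from the top down. If $a_l>0$, then every $u_i$ with $i>l$ lies outside $[3,4]$, so the numbers $\sat(u_i-3)$ are exactly the bits of $t_l$. Feed these bits and the rounded bits of $\xi_l$ to the verification circuit for index $j_l$, and call its output $o_l$. Then
\[
\psi_l:=\min\{o_l,\sat(2-8d_l)\}=\sat(2-8|\xi_l-v_{j_l}|),\qquad
h_l=\min\{o_l,\sat(2-16d_l)\}.
\]
If $a_l=0$, these two outputs are merely numbers in $[0,1]$, but $u_l=0$ regardless. So all $a_l$ and $u_l$ are computed exactly.

There are two candidates for the label $v_{j_l}$. The first is the rounding of $\xi_l$. The second is the result of a call with index $j_l-1$. For $l>1$, this call uses the rounding of $\xi_1$. For $l=1$, it uses the rounding of $\xi_i$ for the least $i>1$ with $u_i>4$, or $v_0$ if there is no such $i$. This selection is made from the bits of $t_1$ by a maximum of minima, so unselected inputs have no effect. Let $y_k$ and $y_k'$, for $0\le k<\log_2Q$, be the bits of the two candidates, and put
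\[
\hat T_l=\theta_l\sum_k2^k\min\Big\{\sat(a_l-1),\ \min\{\psi_l,y_k\}+\min\{1-\psi_l,y_k'\}\Big\}\in[0,1].
\]
We claim that $\hat T_l=T_l$ whenever $e_i\le2r$ for all $i<l$. This is clear if $a_l\le1$, so let $a_l>1$. If $\psi_l>0$, the first candidate is correct. If $\psi_l<1$, then $h_l=0$, and the second candidate is correct by the proof of Lemma~\ref{lem:labels}. Hence the inner sum equals bit $k$ of $v_{j_l}$, which proves the claim. By \eqref{eq:irrelevant}, substituting $\hat T_l$ for $T_l$ in \eqref{eq:map} computes $\OF$ exactly.

\emph{Step 3: one implicit layer.}
Since $\OF\ge0$, the circuit can be written as a composition of polynomially many layers $z\mapsto\ReLU(A_iz+b_i)$. By positive homogeneity we may rescale them so that $\|A_i\|_\infty\le1$ for all $i$. The rescaled network computes $\OF/P$, for an integer $P\ge1$ of polynomial length.

In front of it, place three layers of norm one that apply
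\[
\sat(z)=\ReLU(1-\ReLU(1-\ReLU(z)))
\]
to each coordinate. Carry the resulting point $x\in[0,1]^n$ through all later layers on identity wires. With $\alpha=\delta/P$, append a last layer that outputs
\[
\ReLU\big((1-\alpha)x+\delta\,\OF(x)/P\big)=\OF_\alpha(x).
\]
We obtain layers $\Lambda_1,\dots,\Lambda_L$ whose composition is $\OF_\alpha\circ\sat$. The matrix of $\Lambda_L$ has norm at most $1+\delta$, and all the other matrices have norm at most one.

Define
\[
\ON(z^1,\dots,z^L)=\big(\Lambda_1(z^L),\Lambda_2(z^1),\dots,\Lambda_L(z^{L-1})\big).
\]
This map has the form \eqref{eq:network}, with a block-cyclic matrix satisfying $\|A\|_\infty\le1+\delta$. The last block of any fixed point of $\ON$ is $x^*$.

Each block of $\ON^k(z)$ results from applying $k$ cyclically consecutive layers to one block of $z$. This sequence consists of a partial cycle, then at least $k/L-2$ full cycles, and then a partial cycle that does not contain $\Lambda_L$. The map $\OF_\alpha$ preserves the cube, so $q\ge1$ full cycles compose to $\OF_\alpha^q\circ\sat$. Theorem~\ref{thm:all}(ii) now gives
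\[
\Lip(\ON^k)\le(1+\delta)^2(1-\alpha/\kappa)^{k/L-2}\le(1+\delta)^4\Big(1-\frac{\alpha}{\kappa L}\Big)^k,
\]
where we used $\alpha/\kappa\le\delta/2$. Finally, carry out the whole construction with $\delta/8$ in place of $\delta$. Since $(1+\delta/8)^4\le1+\delta$, the promise \eqref{eq:promise} holds with the rational factor $1-\alpha/(\kappa L)$. Taking $\varepsilon=1/(4Q)$ completes the reduction.
\end{proof}

\end{document}
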